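\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\SO}{\textrm{SO}(3)}
\newcommand{\T}{^{\textrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{Hidden convexity and the exact discontinuity set of kinetic-energy MPC on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model predictive control (MPC) can stabilize spacecraft attitude globally because its control law may be discontinuous. We determine exactly where the discontinuities lie when the MPC law minimizes discrete kinetic energy subject to a terminal attitude constraint, with no penalty or bound on the torque and no running penalty on the attitude. For all moments of inertia satisfying the strict triangle inequalities and every horizon $N\ge3$, the nonconvex optimization problem has a unique, real-analytic solution unless the remaining rotation is a half-turn, and the law is discontinuous at every half-turn. This follows from a hidden convexity: in principal axes, the optimal cost is a quasiconvex function of the three diagonal entries of the rotation matrix. The global optimum is obtained by inverting a diffeomorphism in three variables, and the closed loop is globally exponentially stable. Bounds on kinetic energy are allowed. The characterization fails when a triangle inequality is reversed, and it can fail under an arbitrarily small attitude penalty.
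\end{abstract}

\end{frontmatter}

\section{Introduction}

No continuous feedback globally stabilizes the attitude of a rigid body \cite{bhat}. Kalabi\'c, Gupta, Di Cairano, Bloch and Kolmanovsky \cite{kalabic} studied this obstruction in discrete time and showed that model predictive control (MPC) avoids it by being discontinuous. Their prediction model is the Lie group variational integrator (LGVI) \cite{lee},
\begin{subequations}\label{equ:lgvi}
\begin{align}
g_{k+1}&=g_kf_k,\\
f_{k+1}J-Jf_{k+1}\T&=Jf_k-f_k\T J+h^2u_k, \label{equ:lgvi2}
\end{align}
\end{subequations}
with attitude $g_k\in\SO$, increment $f_k\in\SO$, torque $u_k\in\mathfrak{so}(3)$ and step $h$. In principal axes $J=\diag(J_1,J_2,J_3)$, and the moments of inertia are the pairwise sums of the $J_i$. Thus $J\succ0$ if and only if the moments satisfy the strict triangle inequalities, as they do for every body that is not flat.

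Topology shows that a discontinuity exists and constrains its shape \cite{baryshnikov}, but does not locate it. The stability guarantee also presumes that a nonconvex problem is solved globally. These two difficulties are related, since the law jumps where the global minimizer changes. In discussing their simulations, the authors of \cite{kalabic} state that, for a spacecraft at rest, the jump occurs exactly at the half-turns,
\[
\Pi=\{g\in\SO:\tr g=-1\}.
\]
No proof is given. An asymmetric body does not in general move optimally about a fixed axis, so one might expect the discontinuity set to depend on the inertia and on the horizon.

In this paper we prove the half-turn rule for every $J\succ0$ and every horizon $N\ge3$, when the stage cost is the kinetic term $\tr(J(I_3-f_k))$ of the cost in \cite{kalabic} and the final attitude is prescribed. We do so by showing that the sublevel sets of the optimal cost are convex when expressed in the diagonal entries of the rotation matrix. The controller simulated in \cite{kalabic} also penalizes attitude and torque, and our theorems do not cover it. Some restriction on the cost is necessary: we show that a small attitude penalty can move the discontinuity off $\Pi$.

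The stationary points of our problem are the discrete rigid body motions of Moser and Veselov \cite{moser}, whose interpretation in optimal control is developed in \cite{bcmr}. Work on discrete attitude maneuvers has provided necessary conditions and shooting methods \cite{lee,phogat}, as well as relaxations that certify individual solutions numerically \cite{teng}. The closest global result known to us is in continuous time and assumes two equal moments. Building on \cite{bates}, Podobryaev and Sachkov \cite{podobryaev} showed that the cut locus is then $\Pi$ exactly when the triangle inequality holds. Like them, we use time reversal to produce ties on $\Pi$. Excluding other ties needs a different argument here, because a discrete trajectory can step over $\Pi$ and \eqref{equ:lgvi2} has several branches. Hidden convexity for a single rotation is studied in \cite{horn,ramachandran}. Our result concerns products of arbitrarily many rotations.

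Section \ref{sec:mpc} formulates the MPC law and states the main results. Section \ref{sec:local} describes the stationary sequences, and Section \ref{sec:global} proves the main results from a supporting inequality. Section \ref{sec:app} treats the closed loop, constraints and the necessity of the assumptions, and Section \ref{sec:conc} concludes. The appendix proves the supporting inequality.

\subsection{Notation}

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $a^\times b=a\times b$. We order $J_1\ge J_2\ge J_3$ and write $\mu_i=\tr J-J_i$ for the moments of inertia, $a_i=1/\mu_i$, and $H(x)=\sum_ia_ix_i^2$.

For a rotation $g$ with unit quaternion $q=(q_0,v)$, $v=(q_1,q_2,q_3)$, let $s(g)=(q_1^2,q_2^2,q_3^2)$. Then $s_i=(1+2g_{ii}-\tr g)/4$, and $g\in\Pi$ if and only if $q_0=0$. For $p\in\mathbb R^3$, define,
\[
\ell_p(g)=p\cdot s(g),\qquad \ell(g)=\ell_\mu(g)=\tfrac12\tr(J(I_3-g)).
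\]
Note that $\ell_p(g\T)=\ell_p(g)$. To \emph{shrink} a rotation is to decrease its angle while keeping its axis. This scales $s(g)$ down by a common factor.

The derivatives of $\ell_p$ along $e^{t\xi^\times}g$ and $ge^{t\xi^\times}$ at $t=0$ are $x_p(g)\cdot\xi$ and $y_p(g)\cdot\xi$, where, with $P=\diag p$,
\begin{equation}\label{equ:mom}
x_p(g)=q_0Pv+v\times Pv,\qquad y_p(g)=q_0Pv-v\times Pv .
\end{equation}
We call these the left and right gradients. They satisfy $y_p(g)=g\T x_p(g)=-x_p(g\T)$ and $2x_\mu(g)^\times=gJ-Jg\T$. Furthermore,
\begin{equation}\label{equ:energy}
H(x_p(g))-H(y_p(g))=4q_0q_1q_2q_3\,\Gamma(p),
\end{equation}
where $\Gamma(p)=a_1p_1(p_3-p_2)+a_2p_2(p_1-p_3)+a_3p_3(p_2-p_1)$. In particular, $\Gamma(\mu)=0$.

\section{MPC on $\SO$}\label{sec:mpc}

At time $k$, the next attitude $g_kf_k$ is already determined, and the rotation that remains to be performed is $g=(g_kf_k)\T$. We take the future increments $r_j=f_{k+j|k}$ as decision variables and solve,
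\begin{equation}\label{equ:ocp}
V_N(g)=\min\Big\{\sum_{j=1}^N\ell(r_j):\ r_j\in\SO,\ r_1r_2\cdots r_N=g\Big\}.
\end{equation}
Eliminating $r_N$ gives an equivalent problem with horizon $N-1$, terminal cost $\ell$ and no terminal constraint. The minimum is attained, $V_N$ is continuous, and limits of optimal sequences are optimal. Let $\kappa_N(g)$ be the first factor of an optimal sequence. The MPC law applies the torque that solves \eqref{equ:lgvi2} with $f_{k+1}=\kappa_N(g)$,
\begin{equation}\label{equ:law}
u_k=2h^{-2}\big(x_\mu(\kappa_N(g))-y_\mu(f_k)\big)^\times .
\end{equation}

Let $G_N(x)$ be the rotation produced by $N$ torque-free steps with initial momentum $x$. It is defined precisely in Section \ref{sec:local}.

\begin{thm}\label{thm:main}
Let $J\succ0$ and $N\ge3$. Then (i) for each $g\notin\Pi$, problem \eqref{equ:ocp} has exactly one solution, which is real-analytic in $g$; (ii) the restriction of $\kappa_N$ to $\SO\setminus\Pi$ has no limit at any point of $\Pi$; and (iii) $G_N$ is a real-analytic diffeomorphism from an open set $\mathcal M_N\subset\mathbb R^3$, star-shaped about $0$, onto $\SO\setminus\Pi$, and the solution in (i) is the torque-free motion with initial momentum $G_N^{-1}(g)$.
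\end{thm}

The second result gives the structure behind the first. Define the reachable set,
\[
\mathcal R_N(c)=\{r_1\cdots r_N:\ \ell(r_j)\le c\text{ for all }j\}.
\]

\begin{thm}\label{thm:convex}
Let $J\succ0$, $N\ge3$ and $c>0$. Then $\{V_N\le Nc\}=\mathcal R_N(c)$, and this set is an intersection of sets of the form $\{\ell_p\le b\}$ with $p_1,p_2,p_3\ge0$. Consequently, $V_N(g)$ is a quasiconvex function of $(g_{11},g_{22},g_{33})$ alone.
\end{thm}

We assume $J\succ0$ and $N\ge3$ from now on, unless stated otherwise. We will often use the following inequality. If $\theta,\alpha_1,\dots,\alpha_k\in[0,\pi]$ and $\sum_j\alpha_j\ge\theta$, then,
\begin{equation}\label{equ:chord}
\sum_{j=1}^k\sin^2\frac{\alpha_j}2\ge k\sin^2\frac{\theta}{2k}.
\end{equation}
To see this, decrease the $\alpha_j$ until their sum is $\theta$. Any two then have sum at most $\pi$, so replacing both by their mean does not increase the left side. Repeatedly averaging the largest and smallest gives \eqref{equ:chord} in the limit.

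\section{Stationary control sequences}\label{sec:local}

We call $r\in\SO$ \emph{principal} if all eigenvalues of $rJ$ have positive real part. This is the branch of \eqref{equ:lgvi2} that contains the identity, and we take it as the definition of the implicit update. If $r$ is principal then so is $r\T$. A half-turn $r$ is not principal, because $rJ$ is similar to the indefinite symmetric matrix $J^{1/2}rJ^{1/2}$. Define,
\[
\Theta(x,\omega)=\frac{4\omega^2\sum_i(J_i^2+\omega^2)x_i^2}{\prod_i(J_i^2+\omega^2)},\qquad
\mathcal M=\{x:\Theta(x,\omega)<1\text{ for all }\omega\in\mathbb R\}.
\]
The set $\mathcal M$ is open and convex and contains $0$. The factorization in the next proof is due to \cite{moser}; see also \cite{cardoso}.

\begin{lem}\label{lem:branch}
The map $x_\mu$ is an analytic diffeomorphism from the principal rotations onto $\mathcal M$. Its inverse $\rho$ is jointly continuous in $(J,x)$. The function $W=\ell\circ\rho$ satisfies,
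\begin{equation}\label{equ:W}
W(x)=-\frac1{4\pi}\int_{-\infty}^{\infty}\log(1-\Theta(x,\omega))\,d\omega .
\end{equation}
Hence $W$ is strictly convex and $x\cdot\nabla W(x)>0$ for $x\ne0$. Both $W(x)$ and membership in $\mathcal M$ depend only on $|x|$ and $H(x)$.
\end{lem}

\textit{Proof.} With $Z=rJ$, the equations $Z\T Z=J^2$ and $Z-Z\T=2x^\times$ are equivalent to,
\begin{equation}\label{equ:fact}
(Z+i\omega I_3)^*(Z+i\omega I_3)=J^2-2i\omega x^\times+\omega^2I_3,\qquad\omega\in\mathbb R.
\end{equation}
The right side has determinant $(1-\Theta)\prod_j(J_j^2+\omega^2)$ and is positive-definite at $\omega=0$. It is therefore positive-definite for all $\omega$ exactly when $x\in\mathcal M$. In particular, $x_\mu(r)\in\mathcal M$ for principal $r$.

Conversely, by the spectral factorization theorem \cite{gohberg}, a monic Hermitian quadratic matrix polynomial that is positive-definite on $\mathbb R$ has exactly one factorization of the form \eqref{equ:fact} with the spectrum of $Z$ in the open right half-plane. Here $\bar Z$ is another such factor, so $Z$ is real. Since $\det Z>0$, we obtain $r=ZJ^{-1}\in\SO$.

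A variation $\delta r=\xi^\times r$ gives $2\delta x^\times=\xi^\times Z+Z\T\xi^\times$. This Lyapunov operator is invertible, so the implicit function theorem gives the regularity of $\rho$.

For \eqref{equ:W}, use $\ell(r)=(\tr J-\tr Z)/2$ and $\int\log|\det(Z+i\omega I_3)/\det(J+i\omega I_3)|^2d\omega=2\pi(\tr Z-\tr J)$. The last assertion holds because $J_i^2-\mu_1\mu_2\mu_3a_i$ does not depend on $i$. \qed

\medskip
The \emph{extremal} of $x\in\mathcal M$ is the sequence defined by,
\[
x_1=x,\qquad r_k=\rho(x_k),\qquad x_{k+1}=y_\mu(r_k)=r_k\T x_k,
\]
and we set $G_k(x)=r_1\cdots r_k$. This is \eqref{equ:lgvi} with zero torque. By \eqref{equ:energy}, $|x_k|$ and $H(x_k)$ are constant. Hence the extremal is well defined, and all of its steps have the same cost $W(x)$.

The \emph{reversal} $(r_k\T,\dots,r_1\T)$ of an extremal of length $k$ is again an extremal. It follows that $x\mapsto x_{k+1}$ is a diffeomorphism of $\mathcal M$, and that an extremal is determined by any one of its factors. We also have,
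\begin{equation}\label{equ:rev}
\text{an extremal with product in $\Pi$ differs from its reversal.}
\end{equation}
Indeed, if the two agree, the product is either $I_3$ or a conjugate of the middle factor, and that factor is not a half-turn.

\begin{lem}\label{lem:opt}
Every solution of \eqref{equ:ocp} is an extremal, and $r_1\cdots r_k\notin\Pi$ for $k<N$.
\end{lem}

\textit{Proof.} Let $\Lambda=(r_k\T+r_{k+1})J$, so that $\ell(r_k)+\ell(r_{k+1})=\tr J-\frac12\tr\Lambda$. Replacing the pair by $(r_kR\T,Rr_{k+1})$ shows that $\tr(R\Lambda)\le\tr\Lambda$ for all $R\in\SO$. Thus $\Lambda$ is symmetric and any two of its eigenvalues have nonnegative sum. Symmetry means that $x_\mu(r_{k+1})=y_\mu(r_k)$. Hence the vector $r_1\cdots r_{j-1}x_\mu(r_j)$ does not depend on $j$.

Suppose $r_kr_{k+1}$ is the half-turn about a unit vector $n$. The pair costs $\tr J-n\T Jr_k\T n$, so $r_k\T n=Jn/|Jn|$. Let $R_\theta$ be the rotation by $\theta$ about $n$. The sequence remains optimal when $r_k$ is replaced by $R_\theta r_k$ and $r_{k+1}$ is adjusted to preserve the product. Since $N\ge3$, some other factor is unchanged, so $x_\mu(R_\theta r_k)$ is constant in $\theta$. Write $Z=r_kJ$ in a positively oriented orthonormal basis with third vector $n$. Then,
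\[
2n\cdot x_\mu(R_\theta r_k)=(Z_{11}+Z_{22})\sin\theta+(Z_{21}-Z_{12})\cos\theta .
\]
The upper $2$-by-$2$ block of $Z$ is therefore symmetric and traceless. But $Zn=|Jn|n$, so its determinant is $\det J/|Jn|>0$, a contradiction.

Hence $\det\Lambda=\det(I_3+r_kr_{k+1})\det J>0$, which forces $\Lambda\succ0$. For either $Z=r_{k+1}J$ or $Z=r_k\T J$, we have $(\Lambda-Z)\T(\Lambda-Z)=J^2=Z\T Z$, that is, $\Lambda Z+Z\T\Lambda=\Lambda^2$. By Lyapunov's theorem both factors are principal, so the sequence is an extremal.

If $r_1\cdots r_k\in\Pi$ with $k<N$, then reversing the first $k$ factors gives an optimal sequence with the same last factor. The two extremals coincide, which contradicts \eqref{equ:rev}. \qed

\medskip
Let $y=x_{N+1}=G_N\T x$ be the final momentum. For a variation $\delta x$, define $\eta$ by $\delta G_N=G_N\eta^\times$. The first variation of the cost telescopes along an extremal, giving,
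\begin{equation}\label{equ:first}
N\,\delta W=y\cdot\eta .
\end{equation}

\begin{lem}\label{lem:beyond}
If $G_N(x)\in\Pi$, then the extremal of $\tau x$ is not optimal for $\tau>1$ sufficiently close to $1$.
\end{lem}

\textit{Proof.} Let $\delta$ be the radial variation $\delta x=x$, and let $\delta'$ be a variation commuting with it, with corresponding vectors $\eta$ and $\eta'$. Since $\delta\eta'-\delta'\eta=-\eta\times\eta'$, equality of mixed derivatives in \eqref{equ:first} gives $\delta y\cdot\eta'-\delta'y\cdot\eta=y\cdot(\eta\times\eta')$. Substituting $\delta y=y+y\times\eta$ and using $W(x)=W(y)$, we obtain $\delta'y\cdot\eta=y\cdot\eta'=N\nabla W(y)\cdot\delta'y$. As $\delta'y$ is arbitrary, $\eta=N\nabla W(y)$.

The reversal has the same product. Its final momentum $\tilde y$ satisfies $W(\tilde y)=W(y)$, and $\tilde y\neq y$ by \eqref{equ:rev}. Adjust its last factor so that the product becomes $G_N(\tau x)$. The resulting cost, minus that of the extremal of $\tau x$, is,
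\[
(\tau-1)N(\tilde y-y)\cdot\nabla W(y)+o(\tau-1).
\]
This is negative for small $\tau-1>0$ because $W$ is strictly convex. \qed

\section{Globally optimal control law}\label{sec:global}

Define the open, star-shaped set,
\[
\mathcal M_N=\{x\in\mathcal M:\ G_k(\tau x)\notin\Pi\text{ for all }k\le N,\ \tau\in[0,1]\}.
\]
The following supporting inequality is the central step. It is proved in the appendix.

\begin{prop}\label{prop:support}
For every $x\in\mathcal M_N\setminus\{0\}$, there exists a nonzero $p$ with nonnegative entries such that $G_N(x)$ maximizes $\ell_p$ over $\mathcal R_N(W(x))$.
\end{prop}

\textit{Proof of Theorem \ref{thm:main}.} Fix $x\in\mathcal M_N\setminus\{0\}$. Let $g=G_N(x)$ and $c=W(x)$, and take $p$ from Proposition \ref{prop:support}. Since $\mathcal R_N(c)$ is a neighborhood of $I_3$, we have $\ell_p(g)>0$. Since $v\cdot x_p(g)=q_0\ell_p(g)$, it follows that $x_p(g)\ne0$.

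We first prove optimality and uniqueness. Let $x'$ generate an extremal with product $g$ and $W(x')\le c$. By Lemma \ref{lem:opt}, this includes every optimal sequence. The first factor $r_1'$ maximizes $r\mapsto\ell_p(rr_2'\cdots r_N')$ over $\{\ell\le c\}$, and the left gradient of this function there is $x_p(g)\neq0$. Hence $W(x')=c$ and, by the multiplier rule, $x'$ is a positive multiple of $x_p(g)$. The same holds for $x$. Because $W$ increases strictly along rays, $x'=x$. The extremal of $x$ is thus the only optimal sequence. This is also true for $x=0$, so $G_N$ is injective on $\mathcal M_N$.

Next we show that $dG_N(x)$ is invertible. At the origin, $dG_N=N\,d\rho$. At $x\neq0$, suppose $\delta x\ne0$ lies in the kernel. By \eqref{equ:first}, it is the initial velocity of a curve $x_\sigma$ in the surface $\{W=c\}$, so it is not parallel to $x$. Let $g_\sigma=G_N(x_\sigma)$ and $dg_\sigma/d\sigma=\xi_\sigma^\times g_\sigma$. Then $\xi_\sigma=O(\sigma)$, and $x_\sigma\cdot\xi_\sigma=0$ by \eqref{equ:first}. Also, $x_p(g_\sigma)=\lambda x+O(\sigma^2)$ for some $\lambda>0$. Therefore $x_p(g_\sigma)\cdot\xi_\sigma=O(\sigma^2)$, and,
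\[
\ell_p(g_\sigma)=\ell_p(g)+O(|\sigma|^3).
\]
Now move only the first factor of the extremal of $x_\sigma$, within the surface $\{\ell=c\}$. The tangent plane of this surface is $x_\sigma^\perp$, and the component of $x_p(g_\sigma)$ in that plane has norm at least $b|\sigma|$ for some $b>0$. A move of length $\varepsilon|\sigma|$ raises $\ell_p$ by at least $(b\varepsilon-C\varepsilon^2)\sigma^2$, with $C$ independent of $\sigma$ and $\varepsilon$. Fixing $\varepsilon$ small and letting $\sigma\to0$ contradicts Proposition \ref{prop:support}.

The set $G_N(\mathcal M_N)$ is therefore open. To see that it is closed in $\SO\setminus\Pi$, let $G_N(x^{(m)})\to g\notin\Pi$ with $x^{(m)}\in\mathcal M_N$. Along a subsequence, the optimal sequences converge. By Lemma \ref{lem:opt}, their limit is the extremal of some $x\in\mathcal M$, and $x^{(m)}\to x$. For $\tau\in[0,1]$, the extremal of $\tau x$ is a limit of optimal sequences, so it is optimal. Lemma \ref{lem:opt} gives $G_k(\tau x)\notin\Pi$ for $k<N$, and Lemma \ref{lem:beyond} gives $G_N(\tau x)\notin\Pi$ for $\tau<1$. Hence $x\in\mathcal M_N$. Since $\SO\setminus\Pi$ is connected, this proves (i) and (iii).

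Finally, let $g\in\Pi$. Choose $g^{(m)}\to g$ outside $\Pi$ whose optimal sequences converge to an extremal $(r_1,\dots,r_N)$. The transposes of the $g^{(m)}$ also tend to $g$, and their optimal sequences are the reversals. Thus $\kappa_N$ has both $r_1$ and $r_N\T$ as limit values at $g$. These differ by \eqref{equ:rev}, proving (ii). \qed

\medskip
\textit{Proof of Theorem \ref{thm:convex}.} The steps of an optimal sequence have equal cost, so $\{V_N\le Nc\}=\mathcal R_N(c)$. Let $g'$ lie outside this set. Shrink it slightly to $g\notin\Pi$ with $V_N(g)>Nc$. Theorem \ref{thm:main} and Proposition \ref{prop:support} give $p$ with $0<\max_{\mathcal R_N(c)}\ell_p\le\ell_p(g)<\ell_p(g')$. So a set of the required form contains $\mathcal R_N(c)$ and excludes $g'$. Quasiconvexity follows because each $\ell_p$ is affine in the diagonal of $g$. \qed

\section{Application to spacecraft attitude control}\label{sec:app}

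\subsection{MPC law}

Theorem \ref{thm:main} removes the need for a global search. For $g\notin\Pi$, the equation $G_N(x)=\exp(\sigma\operatorname{Log}g)$ can be continued from $x=0$ at $\sigma=0$ up to $\sigma=1$. It has three unknowns for every horizon, its Jacobian is nonsingular along the whole path, and the endpoint gives the global minimizer. The closed loop has the following properties.

\begin{cor}
Let $J\succ0$ and $N\ge3$, and choose any minimizer on $\Pi$.

(i) The torque \eqref{equ:law} is analytic where $\tr(g_kf_k)\ne-1$ and is discontinuous at every state where $\tr(g_kf_k)=-1$.

(ii) The equilibrium $(I_3,I_3)$ is globally exponentially stable, and no closed-loop trajectory meets the discontinuity set after its initial time.

(iii) With the added constraints $\ell(r_j)\le c$, where $c>0$, problem \eqref{equ:ocp} is feasible exactly when $V_N(g)\le Nc$, and its solutions are then unchanged. It is feasible for all $g$ if and only if $c\ge\mu_3\sin^2(\pi/2N)$.
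\end{cor}

\textit{Proof.} Part (i) follows from Theorem \ref{thm:main}, because optimal factors are principal and $x_\mu$ is injective on principal rotations.

If $g$ has angle $\theta$, then \eqref{equ:chord} and a uniform rotation about the axis of $g$ give,
\begin{equation}\label{equ:bounds}
\mu_1N\sin^2(\theta/2N)\le V_N(g)\le\mu_3N\sin^2(\theta/2N).
\end{equation}
The next remaining rotation is $g^+=r_2\cdots r_N$. Equality of the step costs gives $V_N(g^+)\le(1-1/N)V_N(g)$ and $\ell(f_{k+1})=V_N(g)/N$. With \eqref{equ:bounds}, this proves exponential stability. Lemma \ref{lem:opt}, applied to the reversal, gives $g^+\notin\Pi$, proving (ii).

Equality of the step costs also gives the first part of (iii). For the second, note that,
\begin{equation}\label{equ:columns}
\ell(r)=\sum_iJ_i\sin^2\big(\tfrac12\angle(e_i,re_i)\big).
\end{equation}
The half-turn about $e_3$ moves $e_1$ and $e_2$ through the angle $\pi$. By \eqref{equ:chord} and \eqref{equ:columns}, it attains the upper bound in \eqref{equ:bounds}. \qed

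\subsection{Necessity of the assumptions}

\begin{prop}
Let $N\ge3$.

(i) If all $\mu_i>0$ but $J_3<0$, then \eqref{equ:ocp} has several solutions at some $g\notin\Pi$.

(ii) There exist $J\succ0$ and a vector $d$ with positive entries for which the following holds. If $\varepsilon\ell_d$ is charged at each intermediate attitude, where $\varepsilon>0$ is sufficiently small, then the MPC law is continuous at some point of $\Pi$ and discontinuous at some point outside $\Pi$.
\end{prop}

\textit{Proof.} (i) Suppose the solution is unique for the rotation by $\theta$ about $e_3$, for all $\theta\in[0,\pi)$. It is then continuous in $\theta$ and invariant under conjugation by $\diag(-1,-1,1)$. Its factors equal $I_3$ at $\theta=0$, so they remain rotations about $e_3$. By \eqref{equ:chord}, the optimal cost is $\mu_3N\sin^2(\theta/2N)$, and this extends to $\theta=\pi$.

Now take frames $(w_1,w_2,w_3)$ at $t=k\pi/N$, $k=0,\dots,N$. Let $w_1=(\cos t,\sin t\cos\varepsilon,\sin t\sin\varepsilon)$, let $w_2$ be the normalized projection of $(-\sin t,\cos t,0)$ onto $w_1^\perp$, and let $w_3=w_1\times w_2$. These frames join $I_3$ to the half-turn. In \eqref{equ:columns}, the total contribution of $w_1$ does not depend on $\varepsilon$. That of $w_2$ changes by $O(\varepsilon^4)$, because $w_2$ is an $O(\varepsilon^2)$ perturbation of a stationary polygon on the sphere. Since $w_3=e_3-\varepsilon\sin t\,(\cos t,\sin t,0)+O(\varepsilon^2)$, its contribution is $bJ_3\varepsilon^2+O(\varepsilon^3)$ with $b>0$. The cost decreases, a contradiction.

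(ii) Let $\diag\mu=I_3+\delta K$ and $D=\diag d$. Choose the diagonal matrices $K$ and $D\succ0$ and a unit vector $n$ so that $Kn\cdot(n\times Dn)\ne0$. Consider the half-turn about $n$, and number the attitudes backward from $I_3$. For $\delta=\varepsilon=0$, all factors of an extremal are equal. By Lemma \ref{lem:opt} there are exactly two solutions, whose attitudes have quaternions $e^{j\alpha n}$, $\alpha=\pm\pi/2N$.

Write nearby attitudes as $\sqrt{1-|\xi_j|^2}\,e^{(j\alpha+\phi_j)n}+\xi_j$, where $\xi_j\perp n$ and the variations vanish for $j=0,N$. The quadratic part of the cost is,
\[
\cos2\alpha\sum_j(\phi_{j+1}-\phi_j)^2+2\cos\alpha\sum_j\big(\cos\alpha\,|\xi_j|^2-\xi_j\cdot\xi_{j+1}\big).
\]
This is positive-definite because $\cos\alpha>\cos(\pi/N)>0$. The two minima therefore persist, with analytic values $V_\pm(\delta,\varepsilon)$, and are the only candidates for the global minimum. The values agree when $\varepsilon=0$, by reversal, and when $\delta=0$, by transposing every attitude. Hence $V_+-V_-=\delta\varepsilon(m+o(1))$ for some constant $m$.

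The attitude penalty contributes the linear term $2\varepsilon\sum_j\sin(j\alpha)\,Dn\cdot\xi_j$. The tridiagonal matrix of the form in $\xi$ is positive-definite with negative entries next to the diagonal, so its inverse has positive entries. To first order, the response is thus $\xi_j=-\varepsilon\operatorname{sgn}(\alpha)b_j(Dn)^\perp$, where $b_j>0$ and $(Dn)^\perp$ is the projection onto $n^\perp$. The coefficient of $\delta$ in the cost has first variation,
\[
4\sin^2\alpha\sum_jKn\cdot\big(\cos(j\alpha)\,n\times\xi_j+\sin(j\alpha)\,\xi_j\big).
\]
Substitution gives $m=-8\sin^2\alpha\,\big(\sum_jb_j\cos j\alpha\big)Kn\cdot(n\times Dn)\ne0$.

For small $\delta,\varepsilon>0$, the solution at this half-turn is therefore unique, and the law is continuous there. The derivative of $V_+-V_-$ with respect to the angle of $g$ about $n$ is nonzero, so the two minima exchange at a nearby angle different from $\pi$. \qed

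\section{Conclusion}\label{sec:conc}

For kinetic-energy MPC with a terminal attitude constraint and unconstrained torque, the discontinuity set is exactly the set of half-turns, for every $J\succ0$ and $N\ge3$. The optimal cost is quasiconvex in the diagonal of the remaining rotation, and the global optimum is reached by a nonsingular continuation in three variables. An attitude penalty can displace the discontinuity. Its location under torque penalties or torque bounds is not determined here.

\appendix
\section{Proof of Proposition \ref{prop:support}}

We construct the supporting function one step at a time. Until the last paragraph, assume $J_1>J_2>J_3$, so that $a_1>a_2>a_3$. We call $x\ne0$ \emph{generic} if $H(x)/|x|^2\notin\{a_1,a_2,a_3\}$. A generic vector does not lie on a coordinate axis. Define,
\[
\mathcal C=\{p:\ \Gamma(p)=0,\ 0<p_1<p_2<p_3\}.
\]
Dividing $\Gamma(p)$ by $p_1p_2p_3$ shows that $p\in\mathcal C$ if and only if $1/p_i=\alpha(a_i+\lambda)>0$ for some $\alpha>0$ and $\lambda\in\mathbb R$. Modified moments of inertia of this form are used for numerical integration in \cite{hairer}. The closure of $\mathcal C$ adds only the rays through $(1,1,1)$ and $e_3$. Indeed, a limit point with $p_1=0$ has $p_2p_3=0$, and one with $p_1>0$ and two equal entries has three equal entries.

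For $p\in\mathcal C$, let,
\[
U_p(g)=\min_{r\in\SO}\ \ell_p(gr\T)+\ell(r).
\]
As in Davenport's solution of Wahba's problem \cite{markley}, the objective is a quadratic form in the quaternion of $r$. Its matrix is $K_p(g)=D_\mu+L\T D_pL$, where $D_p=\diag(0,p)$ and $L$ is the orthogonal matrix of $z\mapsto z\bar q$. The critical values of the objective are the eigenvalues of $K_p(g)$, and $U_p(g)$ is the smallest.

\begin{lem}\label{lem:quadric}
Let $p,p'\in\mathcal C$. Then $\det(K_p(g)-tI_4)=\chi_p(t,s(g))$ for a polynomial $\chi_p$ that depends continuously on $p$. Suppose $\chi_p(t,s(g))=0$ and $\nabla_s\chi_p(t,s(g))\in\mathbb Rp'$. Then $\chi_p(t,s(g'))\ge0$ whenever $\ell_{p'}(g')=\ell_{p'}(g)$. If equality holds, then $x_{p'}(g')$ and $x_{p'}(g)$ have the same norm and the same value of $H$.
\end{lem}

\textit{Proof.} Let $D=D_\mu$ and $D'=L\T D_pL$, and split $\det(D+D'-tI_4)$ by its degrees in $D$ and in $D'$. By Newton's identities, a part that has degree at most one in either matrix is a linear combination of traces $\tr(D^iD'^j)$, with coefficients independent of $g$. These traces are affine in $s$, because every entry of $L$ is one of $\pm q_0,\dots,\pm q_3$.

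Only the part of degree $(2,2)$ remains. Consider the columns of $L$ numbered $0$ and $i$. The cross product of their vector parts is $-v\times(q_0e_i+v\times e_i)=(I_3-g)e_i/2$. By the Cauchy--Binet formula, the remaining part equals,
\[
\tfrac14\mu_1\mu_2\mu_3\,p_1p_2p_3\sum_{i,j}\frac{a_i}{p_j}\,\big((I_3-g)_{ji}\big)^2 .
\]
Substitute $1/p_j=\alpha(a_j+\lambda)$. The rows and columns of $g$ are unit vectors and its diagonal is affine in $s$. Hence, up to terms affine in $s$, the sum is $-\frac\alpha2\sum_{i<j}(a_i-a_j)^2(g_{ij}^2+g_{ji}^2)$. With $k$ the third index, $g_{ij}^2+g_{ji}^2=8(s_is_j+s_k(1-s_1-s_2-s_3))$. Thus $\chi_p(t,\cdot)$ is an affine function plus $\gamma\Delta$, where $\gamma=\alpha\mu_1\mu_2\mu_3p_1p_2p_3>0$ and,
\[
\Delta(s)=\sum_{i<j}(a_i-a_j)^2\big(s_k(s_1+s_2+s_3)-s_is_j\big).
\]
Comparing coefficients shows that $\Delta(s)$ is the discriminant of the quadratic,
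\[
n_s(z)=s_1(a_2+z)(a_3+z)+s_2(a_1+z)(a_3+z)+s_3(a_1+z)(a_2+z).
\]

Let $w=s(g')-s(g)$ and $1/p_i'=\alpha'(a_i+\lambda')$. The condition $p'\cdot w=0$ says that $n_w(\lambda')=0$. Taylor expansion at $s(g)$ therefore gives,
\[
\chi_p(t,s(g'))=\gamma\Delta(w)=\gamma\Big(\frac{dn_w}{dz}(\lambda')\Big)^2\ge0 .
\]

If equality holds, then $\sum_ip_i'^2w_i=0$ as well. So $m_1=\sum_ip_i's_i$ and $m_2=\sum_ip_i'^2s_i$ take the same values at $g$ and $g'$. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $p'$. For $x=x_{p'}$, \eqref{equ:mom} gives,
\[
|x|^2=m_2-m_1^2,\qquad
\sum_i\frac{x_i^2}{p_i'}=m_1+\frac{\sigma_1m_1m_2-\sigma_2m_1^2-m_2^2}{\sigma_3}.
\]
The last sum is $\alpha'(H(x)+\lambda'|x|^2)$, which proves the final assertion. \qed

\medskip
The next lemma will exclude multiple eigenvalues.

\begin{lem}\label{lem:line}
If $x_\mu(r)\in\mathbb Rx$ for all $r$ on a projective line in $\SO=\mathbb RP^3$, then $x$ lies on a coordinate axis. The same holds with $y_\mu$ in place of $x_\mu$.
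\end{lem}

\textit{Proof.} A projective line consists of the rotations that take some unit vector $\nu$ to some unit vector $n$. Write these as $r=n\nu\T+\operatorname{Re}(e^{i\theta}\zeta\eta\T)$, where the real and imaginary parts of $\zeta$ and of $\eta$ are orthonormal bases of $n^\perp$ and $\nu^\perp$, respectively. Then,
\[
2x_\mu(r)=J\nu\times n+\operatorname{Re}(e^{i\theta}J\eta\times\zeta).
\]
Both cross products are therefore complex multiples of $x$. They are not both zero, because $\ell$ has only four critical points.

Suppose $J\eta\times\zeta\ne0$. Then $x\T\zeta=0$ and $(Jx)\T\eta=0$, so $x\parallel n$ and $Jx\parallel\nu$. The vector $J\nu\times n$ is both parallel and orthogonal to $n$, so it vanishes. Hence $J^2x\parallel x$, and $x$ lies on an axis.

Otherwise $J\eta\parallel\zeta$. Then $(Jn)\T\eta=0$, so $Jn\parallel\nu$ and $x$ is parallel to $J^2n\times n\neq0$. Also, $\eta\T\eta=0$ gives $\zeta\T J^{-2}\zeta=0$. The quadratic form of $J^{-2}$ on $n^\perp$ is thus a multiple of the Euclidean one. A nonzero $e\in n^\perp$ with $n\T J^{-2}e=0$ is then an eigenvector of $J^{-2}$. It is orthogonal to both $n$ and $J^2n$, so $x\parallel e$.

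The statement for $y_\mu$ follows by transposition. \qed

\medskip
The last lemma will keep the supporting vector inside $\mathcal C$. It depends on $J_3>0$.

\begin{lem}\label{lem:rays}
Let $x\in\mathcal M$ be generic and $g=G_k(x)\notin\Pi$. Then $g$ maximizes neither $s_1+s_2+s_3$ nor $s_3$ over $\mathcal R_k(W(x))$.
\end{lem}

\textit{Proof.} Let $c=W(x)$. Let $\phi_i\in(0,\pi]$ be the largest angle with $\mu_i\sin^2(\phi_i/2)\le c$. The set $\mathcal R_k(c)$ contains the rotation by $\min(k\phi_i,\pi)$ about $e_i$.

Suppose $g$ maximizes $s_1+s_2+s_3$. Its angle $\theta<\pi$ then satisfies $\theta\ge k\phi_1$. Each factor has angle at most $\phi_1$, with equality only if its axis is $e_1$. Hence all factors are rotations about $e_1$.

Suppose $g$ maximizes $s_3$, and write $s_3(g)=\sin^2(\theta/2)$ with $0\le\theta<\pi$. Then $\theta\ge k\phi_3$, so $\phi_3<\pi$ and $c=\mu_3\sin^2(\phi_3/2)$. Since $g_{11},g_{22}\le1-2s_3(g)$, the rotation $g$ moves each of $e_1$ and $e_2$ through an angle of at least $\theta$. By \eqref{equ:chord} and \eqref{equ:columns},
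\[
kc\ge(J_1+J_2)k\sin^2\frac{\phi_3}2+J_3\sum_j\sin^2\big(\tfrac12\angle(e_3,r_je_3)\big).
\]
The first term on the right equals $kc$, so all factors fix $e_3$.

In both cases $x$ lies on a coordinate axis, a contradiction. \qed

\medskip
\textit{Proof of Proposition \ref{prop:support}.} Fix a generic $x\in\mathcal M_N$. We prove by induction on $k\le N$ that there is a continuous path $p:[0,1]\to\mathcal C$ such that,
\begin{equation}\label{equ:ind}
x_{p(\tau)}(G_k(\tau x))=\tau x,\qquad G_k(\tau x)\text{ maximizes }\ell_{p(\tau)}\text{ over }\mathcal R_k(W(\tau x)).
\end{equation}
For $k=1$, take $p=\mu$. Assume \eqref{equ:ind} for some $k<N$. Suppressing the dependence on $\tau$, write,
\[
c=W(\tau x),\qquad g=G_{k+1}(\tau x),\qquad t=\ell_p(G_k(\tau x))+c .
\]
For $\tau>0$, the induction hypothesis and shrinking of the factors give,
\begin{equation}\label{equ:incl}
\mathcal R_{k+1}(c)\subset\{U_p\le t\}\subset\operatorname{cl}\{U_p<t\}.
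\end{equation}

\emph{Step 1: the new supporting vector.} By \eqref{equ:ind}, $y_p(G_k)=x_\mu(r_{k+1})$. Hence $r_{k+1}$ is a critical point of $r\mapsto\ell_p(gr\T)+\ell(r)$, and $t$ is an eigenvalue of $K_p(g)$. When this eigenvalue is simple, the equation $\chi_p(T(s),s)=0$ defines an analytic function $T$ near $s(g)$ with $T(s(g))=t$. We then set,
\[
p'=\nabla T(s(g))=-\nabla_s\chi_p/\partial_t\chi_p .
\]
For $g'$ near $g$, the value $T(s(g'))$ is attained at a critical point $r$ that depends smoothly on $g'$. The left and right gradients of $T\circ s$ are therefore $x_p(g'r\T)$ and $y_\mu(r)$. In particular, $x_{p'}(g)=\tau x$.

Criticality gives $y_p(g'r\T)=x_\mu(r)$. Since $\Gamma(p)=\Gamma(\mu)=0$, \eqref{equ:energy} shows that the two gradients of $T\circ s$ have the same value of $H$. By \eqref{equ:energy} again, $\Gamma(\nabla T(s(g')))=0$ whenever the quaternion of $g'$ has no zero component. By continuity, $\Gamma(p')=0$.

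Call $\tau$ \emph{good} if $t$ is a simple eigenvalue of $K_p(g)$, if $p'\in\mathcal C$, and if the second smallest eigenvalue of $K_p(g')$ exceeds $t$ for every $g'$ in the set,
\[
S=\{g':\ell_{p'}(g')=\ell_{p'}(g)\}.
\]
The good values form a relatively open subset of $[0,1]$, on which $p'$ is continuous. This follows from $\Gamma(p')=0$, continuity of eigenvalues and compactness of $\SO$.

The value $\tau=0$ is good. There, $g=I_3$ and $t=0$ is the simple smallest eigenvalue of $D_\mu+D_p$. Expanding $U_p$ to second order at $I_3$ gives $1/p_i'=1/p_i+a_i$. So $p'\in\mathcal C$ and $S=\{I_3\}$.

\emph{Step 2: good values give the supporting inequality.} Let $\tau>0$ be good. On $S$, Lemma \ref{lem:quadric} gives $\det(K_p-tI_4)\ge0$, while three of the eigenvalues exceed $t$. Hence $U_p\ge t$ on $S$. The set $\{U_p<t\}$ is connected and contains $I_3$, as one sees by shrinking both factors. It does not meet $S$, and therefore,
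\begin{equation}\label{equ:side}
U_p(g')<t\quad\Longrightarrow\quad\ell_{p'}(g')\le\ell_{p'}(g).
\end{equation}
By \eqref{equ:incl}, $g$ maximizes $\ell_{p'}$ over $\mathcal R_{k+1}(c)$.

\emph{Step 3: every value is good.} Suppose all $\tau<\tau_*$ are good, where $0<\tau_*\le1$. Choose a sequence $\tau\uparrow\tau_*$ along which $p'/|p'|$ converges to some $\hat p$. From now on, $p,g,t,c$ refer to $\tau_*$.

Implication \eqref{equ:side} holds in the limit with $\hat p$ in place of $p'$. By \eqref{equ:incl}, $g$ maximizes $\ell_{\hat p}$ over $\mathcal R_{k+1}(c)$. Lemma \ref{lem:rays} excludes the two boundary rays, so $\hat p\in\mathcal C$. Since $\ell_{\hat p}(g)>0$ and $g\notin\Pi$, we have $x_{\hat p}(g)\ne0$. The identity $x_{p'}(G_{k+1}(\tau x))=\tau x$ then shows that $p'$ itself converges along the sequence, to some $p^*\in\mathcal C$ with $x_{p^*}(g)=\tau_*x$. Passing to the limit in $\nabla_s\chi_p=-(\partial_t\chi_p)p'$ shows that Lemma \ref{lem:quadric} applies at $\tau_*$ with $p^*$.

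Let $S^*=\{\ell_{p^*}=\ell_{p^*}(g)\}$. The only local maximum of $\ell_{p^*}$ is the half-turn about $e_3$. It is not in $S^*$, because $g\notin\Pi$ implies $\ell_{p^*}(g)<p_3^*$. Each point of $S^*$ is thus a limit of points with larger $\ell_{p^*}$, and the limiting form of \eqref{equ:side} gives $U_p\ge t$ on $S^*$.

Suppose the second smallest eigenvalue of $K_p(g')$ is at most $t$ for some $g'\in S^*$. Then the two smallest eigenvalues equal $t$, and the minimizers $r$ in the definition of $U_p(g')$ contain a projective line. By the equality case of Lemma \ref{lem:quadric}, $x_{p^*}(g')$ is generic. By \eqref{equ:energy}, so is $y_{p^*}(g')$. In particular, $S^*$ is a smooth surface near $g'$. For each minimizer $r$, the smooth function,
\[
\tilde g\mapsto\ell_p(g'r\T)+\ell(r{g'}\T\tilde g),
\]
is at least $U_p(\tilde g)$ and equals $t$ at $g'$. Its restriction to $S^*$ is therefore minimized at $g'$. The multiplier rule gives $y_\mu(r)\in\mathbb R\,y_{p^*}(g')$ along the whole line, which contradicts Lemma \ref{lem:line}.

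The second smallest eigenvalue thus exceeds $t$ on $S^*$. In particular, $t$ is simple at $g$, so $p'$ is defined at $\tau_*$ and equals $p^*$ by continuity. Hence $\tau_*$ is good. It follows that every $\tau\in[0,1]$ is good, and Steps 1 and 2 give \eqref{equ:ind} for $k+1$ with the path $p'$. Taking $k=N$ and $\tau=1$ proves the proposition for distinct $J_i$ and generic $x$.

Finally, let $J\succ0$ and $x\in\mathcal M_N\setminus\{0\}$ be arbitrary. Membership in $\mathcal M_N$ is an open condition on $(J,x)$, so we may approximate by pairs with distinct $J_i$ and generic $x$. Let $p$ be a limit point of their normalized supporting vectors. A product of $N$ factors with costs strictly below $W(x)$ belongs to all but finitely many of the approximating reachable sets. It therefore satisfies $\ell_p\le\ell_p(G_N(x))$. Such products are dense in $\mathcal R_N(W(x))$, by shrinking, and the proof is complete. \qed

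\end{document}
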